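# EXCEPTIONAL REGULARIZATION PARAMETERS IN NEWTON'S METHOD FOR THE GENERALIZED NASH EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized equilibria of a jointly convex Nash game are the zeros of a nonnegative function $V_{\alpha\beta}$, the difference of two regularized Nikaido-Isoda value functions. Von Heusinger and Kanzow proved that Newton's method for minimizing $V_{\alpha\beta}$ converges superlinearly if the generalized Hessians at the solution are nonsingular. We ask for which parameters $0<\alpha<\beta$ this happens when strict complementarity fails. For $C^2$ data and under the constant rank constraint qualification, we determine the kernels of all limiting Hessians at an equilibrium, for each $\alpha$ outside a finite set and all but finitely many $\beta$. For these parameters, the limiting Hessians are nonsingular if and only if the limiting Jacobians of two stacked fixed-point residuals have full rank. At a b-regular equilibrium, every $\alpha$ is allowed, and a line search Newton method is locally superlinearly convergent although its matrices may be indefinite. With linearly independent active gradients and $p$ weakly active constraints, at most $p\,4^{p-1}$ values of $\beta$ have to be excluded, and strongly monotone games attain this bound. Examples show that the nonsingularity result fails for Clarke's generalized Hessian, and also under the Slater condition alone.

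**Key Words:** Generalized Nash equilibrium, regularized Nikaido-Isoda function, D-gap function, generalized Hessian, degenerate solution, superlinear convergence.

## 1 Introduction

In [8], von Heusinger and Kanzow solve the generalized Nash equilibrium problem (GNEP) by applying a semismooth Newton method to an unconstrained reformulation with two parameters. The solutions do not depend on these parameters, but the Newton matrices do. The present paper asks which parameters make these matrices nonsingular.

We consider $N$ players. Player $\nu$ chooses the block $x^\nu$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ so as to minimize $\theta_\nu(x)$, and all players share the feasible set $X=\{x\mid g(x)\le0\}$ with $g:\mathbb R^n\to\mathbb R^m$. The following conditions are in force everywhere.

**Assumption 1.1** *(a) Each $\theta_\nu$ is of class $C^2$ and convex in $x^\nu$.*

*(b) Each $g_i$ is of class $C^2$ and convex, and $X\ne\emptyset$.*

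For $\gamma>0$, put
$$\Psi_\gamma(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big]-\frac\gamma2\|x-y\|^2,\qquad V_\gamma(x):=\max_{y\in X}\Psi_\gamma(x,y).$$
We write $y_\gamma(x)$ for the maximizer and $r_\gamma(x):=x-y_\gamma(x)$ for the fixed-point residual. By [7], $y_\gamma$ is continuous, $V_\gamma$ is of class $C^1$ with $\nabla V_\gamma(x)=\nabla_x\Psi_\gamma(x,y_\gamma(x))$, and the zeros of $r_\gamma$ are the normalized Nash equilibria. For $0<\alpha<\beta$, the function
$$V_{\alpha\beta}:=V_\alpha-V_\beta$$
is nonnegative and has the same zeros.

Theorem 4.4 of [8] gives superlinear convergence to an equilibrium $x^*$ if Clarke's generalized Hessian $\partial^2V_{\alpha\beta}(x^*)$ contains no singular matrix. Remark 4.5 (a) there allows the smaller set $\partial_B^2V_{\alpha\beta}(x^*)$ of limiting Hessians instead. Neither hypothesis is verified in [8] without strict complementarity. The difficulty is that $y_\alpha(x)$ and $y_\beta(x)$ can then have different active constraints at points $x$ arbitrarily close to $x^*$. The Hessian at such points can be indefinite, even for a strongly monotone game.

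We prove the following.

- Under the constant rank constraint qualification (CRCQ), fix any $\alpha$ outside a set of at most $n$ values. For all but finitely many $\beta$, the limiting Hessians of $V_{\alpha\beta}$ at $x^*$ are nonsingular exactly when the limiting Jacobians of $(r_\alpha,r_\beta)$ have full column rank (Theorem 3.3 and Corollary 3.4).
- Under CRCQ and b-regularity, the limiting Hessians are nonsingular for every $\alpha$ and all but finitely many $\beta$. For these parameters, the line search method of [8] takes full Newton steps near $x^*$ (Theorem 4.2). A positive definite Jacobian of the game implies b-regularity.
- Under the linear independence constraint qualification (LICQ) with $p$ weakly active constraints, at most $p\,4^{p-1}$ values of $\beta$ are excluded in these statements. The bound is attained for every $p\geq1$ (Theorem 5.2).

The closest earlier results known to us concern the D-gap function of a variational inequality. Sun, Fukushima and Qi [20] obtain positive definite generalized Hessians when the Jacobian is positive definite, $\alpha$ is small and $\beta$ is large; see also Peng [16]. Our results apply to the D-gap function as well, and need neither a definite Jacobian nor widely separated parameters. For $V_{\alpha\beta}$, an argument based on positive definiteness cannot succeed in general: Example 5.1 gives a strongly monotone game with an indefinite limiting Hessian for all $\alpha<\beta$.

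Other work changes the Newton matrix. Kanzow and Fukushima [12] use a Gauss-Newton matrix for box constraints. Von Heusinger, Kanzow and Fukushima [9] apply Newton's method to $r_\gamma(x)=0$ under CRCQ and a definiteness condition, and this method is globalized in [4]. Our rank condition is implied by nonsingularity of the limiting Jacobians of $r_\alpha$, and it can hold when no $r_\gamma$ has that property (Example 5.3). Fast convergence under error bound or stability conditions is available for methods with different subproblems [1, 3, 6, 10], but those results do not concern the Hessians of $V_{\alpha\beta}$.

Section 2 describes the smooth pieces of $V_{\alpha\beta}$. Section 3 computes the kernels of their Hessians, and Section 4 applies the result to Newton's method. Section 5 contains the examples and the sharpness of the bound. Some remarks in Section 6 conclude the paper.

*Notation:* For a locally Lipschitz mapping $\Phi$, the set $\partial_B\Phi(x)$ consists of the limits of Jacobians $\Phi'(x^k)$ with $x^k\to x$, and $\partial\Phi(x)$ is its convex hull [2]. We put $\partial_B^2V:=\partial_B(\nabla V)$ and $\partial^2V:=\partial(\nabla V)$. The matrix $\nabla g_J$ has the columns $\nabla g_j$, $j\in J$. Results of [8] are numbered as in the preprint.

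## 2 Preliminaries

The facts in this section are of a standard kind, cf. [9, 19]. We prove them in the form needed later.

Fix a normalized Nash equilibrium $x^*$. Let
$$F(x):=\big(\nabla_{x^\nu}\theta_\nu(x)\big)_{\nu=1}^N,\qquad M:=F'(x^*),\qquad D:=\operatorname{diag}\big(\nabla^2_{x^\nu x^\nu}\theta_\nu(x^*)\big)_{\nu=1}^N\succeq0,$$
and $I_0:=\{j\mid g_j(x^*)=0\}$. We say that CRCQ holds at $x^*$ if, for each $J\subseteq I_0$, the rank of $\nabla g_J$ is constant near $x^*$. This covers LICQ and all polyhedral sets given by affine constraints. CRCQ persists at nearby feasible points and guarantees that Lagrange multipliers exist at such points whenever they are optimal [11]. **We assume CRCQ at $x^*$ in Sections 2–4.**

**Definition 2.1** *An index set $J$ is called $\gamma$-active at $x$ if $\nabla g_J(y_\gamma(x))$ has full column rank and, for some $\lambda\ge0$, the vector $y=y_\gamma(x)$ satisfies*
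$$\nabla_y\Psi_\gamma(x,y)=\nabla g_J(y)\lambda,\qquad g_J(y)=0. \tag{1}$$

Since $\nabla_y\Psi_\gamma(x^*,x^*)=-F(x^*)$, the family $\mathcal J$ of $\gamma$-active sets at $x^*$ does not depend on $\gamma$, and neither do the corresponding multipliers $\lambda^J$. For $J\in\mathcal J$, put
$$S_J:=\ker\nabla g_J(x^*)^T,\qquad W_J:=\sum_{j\in J}\lambda_j^J\nabla^2g_j(x^*)\succeq0.$$
Under LICQ, let $I_+$ be the support of the unique multiplier and $p:=|I_0\setminus I_+|$. In this case $\mathcal J=\{J\mid I_+\subseteq J\subseteq I_0\}$, and $W_J$ is independent of $J$.

**Lemma 2.2** *Let $\gamma>0$. For $J\in\mathcal J$, system (1) has a locally unique $C^1$ solution $(y^J_\gamma(x),\lambda^J_\gamma(x))$ near $(x^*,x^*,\lambda^J)$. The function $V^J_\gamma(x):=\Psi_\gamma(x,y_\gamma^J(x))$ is of class $C^2$, with gradient $\nabla_x\Psi_\gamma(x,y^J_\gamma(x))$.*

*Every $x$ near $x^*$ has a $\gamma$-active set, and $J$ is $\gamma$-active at $x$ if and only if*
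$$J\in\mathcal J,\qquad\lambda^J_\gamma(x)\ge0,\qquad g(y^J_\gamma(x))\le0. \tag{2}$$
*In this case $y_\gamma$, $V_\gamma$ and $\nabla V_\gamma$ agree at $x$ with $y^J_\gamma$, $V^J_\gamma$ and $\nabla V^J_\gamma$.*

**Proof.** The linearization of (1) at $(x^*,x^*,\lambda^J)$, with increments $(d,e,\dot\lambda)$, is
$$(D+W_J+\gamma I)e+\nabla g_J(x^*)\dot\lambda=(D+\gamma I-M)d,\qquad e\in S_J. \tag{3}$$
It is uniquely solvable for $(e,\dot\lambda)$, because $D+W_J+\gamma I\succ0$ and $\nabla g_J(x^*)$ has full column rank. So the implicit function theorem applies. Differentiating $g_J(y_\gamma^J(x))=0$ and using (1) gives the gradient formula, and this gradient is of class $C^1$.

For $x$ near $x^*$, multipliers exist at $y_\gamma(x)$. By Carathéodory's theorem, one of them is supported on linearly independent gradients, so there is a $\gamma$-active set.

If (2) holds, then $y_\gamma^J(x)$ is a KKT point of a strictly concave program and therefore equals $y_\gamma(x)$. Hence $J$ is $\gamma$-active. Conversely, let $J$ be $\gamma$-active at points $x^k\to x^*$. Then $J\subseteq I_0$, and $\nabla g_J(x^*)$ has full column rank by CRCQ. The multipliers therefore converge, $J\in\mathcal J$, and local uniqueness gives (2) for large $k$. Since there are finitely many index sets, the assertion follows. □

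We call a pair $(J,K)\in\mathcal J^2$ *active* at $x$ if $J$ is $\alpha$-active and $K$ is $\beta$-active there. It is *essential* if $x^*$ lies in the closure of the interior of the set where it is active. Essentiality depends on $\alpha$ and $\beta$.

Let $\Phi$ be either $\nabla V_{\alpha\beta}$ or the stacked mapping $(r_\alpha,r_\beta):\mathbb R^n\to\mathbb R^{2n}$. Let $\Phi^{JK}$ be the $C^1$ mapping obtained by using $y^J_\alpha$ and $y^K_\beta$ in place of $y_\alpha$ and $y_\beta$. As a continuous selection of these mappings, $\Phi$ is Lipschitz near $x^*$.

**Lemma 2.3** *For $x$ near $x^*$, every element of $\partial_B\Phi(x)$ equals $(\Phi^{JK})'(x)$ for an essential pair that is active at $x$. Moreover,*
$$\partial_B\Phi(x^*)=\{(\Phi^{JK})'(x^*)\mid (J,K)\text{ essential}\}.$$

**Proof.** By (2), the sets on which the pairs are active are locally closed, and they cover a neighbourhood of $x^*$. Their boundaries are nowhere dense. Hence the essential pairs already cover a smaller neighbourhood.

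Let $\Phi$ be differentiable at a point $x$ of this neighbourhood. For each $d$, some essential pair is active at points $x+t_kd$ with $t_k\downarrow0$, and thus also at $x$. For this pair, $\Phi'(x)d=(\Phi^{JK})'(x)d$. Since $\mathbb R^n$ is not a finite union of proper subspaces, one pair works for all $d$. Taking limits proves the first assertion. The remaining inclusion is immediate from the definition of an essential pair. □

The next observation holds at any local minimizer of a function with Lipschitz gradient. It shows how restrictive the hypothesis of [8, Theorem 4.4] is.

**Lemma 2.4** *If all elements of $\partial^2V_{\alpha\beta}(x^*)$ are nonsingular, then all of them are positive definite.*

**Proof.** Let $U_\varepsilon$ be the convolution of $V_{\alpha\beta}$ with a smooth probability density supported in the ball of radius $\varepsilon$. The minimizers $x_\varepsilon$ of $U_\varepsilon(x)+\|x-x^*\|^4$ on a small closed ball around $x^*$ tend to $x^*$. The matrices $\nabla^2U_\varepsilon(x_\varepsilon)$ are averages of Hessians of $V_{\alpha\beta}$ at points tending to $x^*$. By the second-order necessary condition, they accumulate at a positive semidefinite element of $\partial^2V_{\alpha\beta}(x^*)$. Finally, the inertia is constant on a convex set of nonsingular symmetric matrices. □

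## 3 The Kernels of the Limiting Hessians

For $J,K\in\mathcal J$, we introduce
$$R_\gamma^J:=I-(y^J_\gamma)'(x^*),\qquad H^J_\gamma:=\nabla^2V^J_\gamma(x^*),\qquad H^{JK}_{\alpha\beta}:=H^J_\alpha-H^K_\beta,$$
and the subspaces
$$\mathcal N_J:=\{d\in S_J\mid (M+W_J)d\perp S_J\},$$
which do not involve any parameter.

**Lemma 3.1** *Let $J\in\mathcal J$ and $\gamma>0$. Then:*

*(a) $\ker R^J_\gamma=\mathcal N_J$.*

*(b) $H^J_\gamma=M+(M^T-D-\gamma I)R^J_\gamma$.*

*(c) For every $d\in\mathbb R^n$,*
$$d^TH^J_\gamma d=\max_{e\in S_J}\big\{2(d-e)^TMd-(d-e)^T(D+\gamma I)(d-e)-e^TW_Je\big\},$$
*and the maximum is attained at $e=d-R^J_\gamma d$.*

*(d) $\dfrac{d}{d\gamma}H^J_\gamma=-(R^J_\gamma)^TR^J_\gamma$.*

**Proof.** We have $R^J_\gamma d=d-e$ with $e$ from (3). System (3) has a solution with $e=d$ precisely when $d\in\mathcal N_J$. This proves (a).

Since $(e^\nu,d^{-\nu})$ arises from $d$ by subtracting the $\nu$th block of $d-e$, the second-order term in the Taylor expansion of $\Psi_\gamma(x^*+d,x^*+e)$ is
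$$(d-e)^TMd-\tfrac12(d-e)^T(D+\gamma I)(d-e).$$
Its gradient with respect to $d$ is $Md+(M^T-D-\gamma I)(d-e)$. Together with the gradient formula in Lemma 2.2, this gives (b).

System (3) is the optimality condition for the strictly concave problem in (c). Write $r=d-e$ for its solution $e$. Multiplying (3) by $e^T$ yields $e^TMd-e^T(D+\gamma I)r+e^TW_Je=0$. Therefore, by (b),
$$d^TH_\gamma^Jd=d^TMd+r^TMd-r^T(D+\gamma I)d=2r^TMd-r^T(D+\gamma I)r-e^TW_Je,$$
which proves (c). The maximizer depends smoothly on $\gamma$, so the derivative of the maximum with respect to $\gamma$ is $-\|r\|^2$. This is (d). □

Part (b) gives
$$H^{JK}_{\alpha\beta}=(M^T-D-\alpha I)R^J_\alpha-(M^T-D-\beta I)R^K_\beta. \tag{4}$$
Hence $\mathcal N_J\cap\mathcal N_K\subseteq\ker H^{JK}_{\alpha\beta}$ for all parameters. No choice of $\alpha$ and $\beta$ can remove this part of the kernel. We shall see that, as a rule, there is no other part.

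**Definition 3.2** *(a) The parameters $(\alpha,\beta)$ are* exceptional *at $x^*$ if $\ker H^{JK}_{\alpha\beta}\ne\mathcal N_J\cap\mathcal N_K$ for some $J,K\in\mathcal J$.*

*(b) The equilibrium $x^*$ is* b-regular *if $\mathcal N_J=\{0\}$ for all $J\in\mathcal J$.*

For a complementarity problem, (b) is the b-regularity of Pang and Gabriel [15]. It requires only that the compressions of $M+W_J$ to $S_J$ be nonsingular, with no condition on the signs of their determinants. It holds whenever $M$ is positive definite.

We now state the main result. Its proof counts sign changes of monotonically moving eigenvalues, a classical device familiar from the Morse index theorem [14, §15].

**Theorem 3.3** *Let CRCQ hold at $x^*$ and fix $\alpha>0$. Assume that $\alpha$ is not an eigenvalue of $M-D$, or that $x^*$ is b-regular. Then the following statements hold.*

*(a) There are at most $n|\mathcal J|^2$ values $\beta>\alpha$ for which $(\alpha,\beta)$ is exceptional.*

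*(b) Suppose that LICQ holds. Then $H^{JK}_{\alpha\beta}$ has at most $|J\setminus K|$ negative eigenvalues, and its kernel differs from $\mathcal N_J\cap\mathcal N_K$ for at most $|J\setminus K|$ values $\beta>\alpha$. In total, at most $p\,4^{p-1}$ values $\beta>\alpha$ are exceptional.*

**Proof.** Fix $J,K\in\mathcal J$ and put $\mathcal N:=\mathcal N_J\cap\mathcal N_K$. For $\beta\ge\alpha$, let $H(\beta):=H^J_\alpha-H^K_\beta$. Let $n_-(\beta)$ be its number of negative eigenvalues, and let $k(\beta):=\dim\ker H(\beta)-\dim\mathcal N\ge0$. We claim that
$$n_-(\beta_2)+k(\beta_2)\le n_-(\beta_1)\qquad\text{whenever }\alpha\le\beta_1<\beta_2. \tag{5}$$

Let $E$ be the orthogonal complement of $\mathcal N$ in the sum of the eigenspaces of $H(\beta_2)$ with nonpositive eigenvalues. Its dimension is the left-hand side of (5). For $d\in E$, Lemma 3.1 (d) gives
$$d^TH(\beta_1)d=d^TH(\beta_2)d-\int_{\beta_1}^{\beta_2}\|R^K_\gamma d\|^2\,d\gamma\le0 .$$
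Suppose that equality holds. Then $d^TH(\beta_2)d=0$, which for $d\in E$ means $H(\beta_2)d=0$. Moreover, $d\in\mathcal N_K$ by Lemma 3.1 (a).

If $x^*$ is b-regular, this already gives $d=0$. Otherwise, (4) reduces to $(M^T-D-\alpha I)R_\alpha^Jd=0$. The first factor is nonsingular by assumption, so $d\in\mathcal N_J$. Thus $d\in\mathcal N\cap\mathcal N^\perp=\{0\}$. In both cases $H(\beta_1)$ is negative definite on $E$, and (5) follows.

Adding (5) along any finite increasing sequence that starts at $\alpha$, we obtain
$$\sum_{\beta>\alpha}k(\beta)\le n_-(\alpha),\qquad n_-(\beta)\le n_-(\alpha)\quad\text{for all }\beta>\alpha.$$
Since $n_-(\alpha)\le n$, summation over all pairs proves (a).

Now assume LICQ and put $L:=J\cap K\in\mathcal J$. The matrices $W_J,W_K,W_L$ coincide and $S_K\subseteq S_L$. Hence $H^K_\alpha\preceq H^L_\alpha$ by Lemma 3.1 (c). The maximizer $d-R^L_\alpha d$ over $S_L$ lies in $S_J$ as soon as $d$ satisfies $|J\setminus K|$ linear equations. For such $d$,
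$$d^TH^J_\alpha d=d^TH^L_\alpha d\ge d^TH^K_\alpha d.$$
Thus $H(\alpha)$ is positive semidefinite on a subspace of codimension at most $|J\setminus K|$, and $n_-(\alpha)\le|J\setminus K|$. Each of the $p$ weakly active indices belongs to $J\setminus K$ for exactly $4^{p-1}$ pairs $(J,K)$. This proves (b). □

**Corollary 3.4** *Let $(\alpha,\beta)$ be nonexceptional at $x^*$. Then all elements of $\partial_B^2V_{\alpha\beta}(x^*)$ are nonsingular if and only if*
$$\text{all elements of }\partial_B(r_\alpha,r_\beta)(x^*)\text{ have rank }n. \tag{6}$$
*Condition (6) holds if $x^*$ is b-regular. It also holds if one of the sets $\partial_Br_\alpha(x^*)$ and $\partial_Br_\beta(x^*)$ consists of nonsingular matrices.*

**Proof.** By Lemma 2.3, the two sets of matrices in the equivalence are indexed by the same essential pairs. For such a pair, $H^{JK}_{\alpha\beta}$ and the matrix obtained by stacking $R^J_\alpha$ and $R^K_\beta$ both have the kernel $\mathcal N_J\cap\mathcal N_K$. The last assertion follows because $R^J_\alpha\in\partial_Br_\alpha(x^*)$ and $R^K_\beta\in\partial_Br_\beta(x^*)$. □

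To recognize essential pairs under LICQ, we say that $d$ *points into $J$ for $\gamma$* if the solution of (3) satisfies
$$\dot\lambda_j>0\quad(j\in J\setminus I_+),\qquad\nabla g_j(x^*)^Te<0\quad(j\in I_0\setminus J).$$
By (2), $J$ is then $\gamma$-active in a neighbourhood of $x^*+td$ for all small $t>0$. So $(J,K)$ is essential if some $d$ points into $J$ for $\alpha$ and into $K$ for $\beta$. These strict inequalities survive small changes of the parameters and of $M$.

**Corollary 3.5** *Let LICQ hold at $x^*$, and let $\alpha>0$ not be an eigenvalue of $M-D$. Then $x^*$ is b-regular if and only if $\partial_B^2V_{\alpha\beta}(x^*)$ consists of nonsingular matrices for all but finitely many $\beta>\alpha$.*

**Proof.** One implication follows from Theorem 3.3 and Corollary 3.4. For the other, let $\mathcal N_J\ne\{0\}$. By LICQ, there is $e\in S_J$ with $\nabla g_j(x^*)^Te<0$ for all $j\in I_0\setminus J$. Take any $\dot\lambda>0$ and solve (3) with $\gamma=\alpha$ for $d$, which is possible since $D+\alpha I-M$ is nonsingular. Then $d$ points into $J$ for $\alpha$, and hence for all $\beta$ close to $\alpha$. For these $\beta$, the pair $(J,J)$ is essential and $H^{JJ}_{\alpha\beta}$ is singular by (4). □

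**Remark 3.6** (a) The distance to the exceptional values controls the inverses. Let $x^*$ be b-regular, and suppose that $[\beta-\delta,\beta+\delta]\subset(\alpha,\infty)$ contains no exceptional value. Let $s>0$ be the least singular value of the matrices $R^K_\gamma$ for $K\in\mathcal J$ and $\gamma$ in this interval. By Lemma 3.1 (d), each ordered eigenvalue of $H^{JK}_{\alpha\gamma}$ grows at a rate of at least $s^2$ on the interval, and it does not vanish there. Hence $\|(H^{JK}_{\alpha\beta})^{-1}\|\le1/(s^2\delta)$.

(b) The bounds of Theorem 3.3 also hold along any curve on which $\alpha$ strictly decreases while $\beta$ strictly increases, such as $\beta=1/\alpha$. No assumption on eigenvalues or regularity is needed here, since both residuals enter the integral in the proof and equality gives $d\in\mathcal N$ at once.

(c) Under LICQ and strict complementarity, Lemma 3.1 (d) gives $\nabla^2V_{\alpha\beta}(x^*)=\int_\alpha^\beta(R^{I_0}_\gamma)^TR^{I_0}_\gamma\,d\gamma$. This matrix is positive definite exactly when $x^*$ is b-regular. Local uniqueness of $x^*$, which is invoked in [8, Remark 4.5 (d)], does not suffice: consider one unconstrained player with $\theta_1(x)=x^4$.

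(d) For a variational inequality with a $C^2$ mapping $F$, take $\Psi_\gamma(x,y)=F(x)^T(x-y)-\frac\gamma2\|x-y\|^2$. Then $V_{\alpha\beta}$ is the D-gap function, and Sections 2–4 hold with $D=0$ and the same proofs.

## 4 Newton-type Methods

We allow two choices of the Newton matrix at an iterate $x^k$:

(A) any $H_k\in\partial_B^2V_{\alpha\beta}(x^k)$;

(B) $H_k=\nabla^2V^J_\alpha(x^k)-\nabla^2V^K_\beta(x^k)$ for any $\alpha$-active set $J$ and any $\beta$-active set $K$ at $x^k$.

The matrices in (B) are found by differentiating (1) at $x^k$, so they require no knowledge of $x^*$. Under LICQ, they are the ones computed in [8, Lemmas 4.2 and 4.3]. The following algorithm is the scheme described in [8, Section 5], with a customary form of the descent test.

**Algorithm 4.1**

(S.0) Choose $x^0\in\mathbb R^n$, $\rho>0$, $\kappa>2$ and $\sigma\in(0,\frac12)$. Set $k:=0$.

(S.1) If $\nabla V_{\alpha\beta}(x^k)=0$, stop.

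(S.2) Set $d^k:=-H_k^{-1}\nabla V_{\alpha\beta}(x^k)$ if this vector is defined and satisfies $\nabla V_{\alpha\beta}(x^k)^Td^k\le-\rho\|d^k\|^\kappa$. Otherwise set $d^k:=-\nabla V_{\alpha\beta}(x^k)$.

(S.3) Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
$$V_{\alpha\beta}(x^k+td^k)\le V_{\alpha\beta}(x^k)+\sigma t\,\nabla V_{\alpha\beta}(x^k)^Td^k.$$
Set $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and go to (S.1).

Once nonsingularity is known, the local analysis follows familiar lines [5, 13, 17]. The point to check is that indefinite matrices pass both tests.

**Theorem 4.2** *Let CRCQ hold at $x^*$, and let $(\alpha,\beta)$ be nonexceptional at $x^*$. Assume either that choice (A) is used and (6) holds, or that choice (B) is used and $x^*$ is b-regular. Then $x^*$ has a neighbourhood with the following property. Once an iterate lies in it, Algorithm 4.1 takes only Newton directions with $t_k=1$, and it either stops at $x^*$ or converges to $x^*$ Q-superlinearly.*

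*The rate is Q-quadratic if the Hessians of all $\theta_\nu$ and $g_i$ are Lipschitz near $x^*$. If all $\theta_\nu$ are quadratic and $g$ is affine, one step from this neighbourhood suffices.*

**Proof.** Write $V:=V_{\alpha\beta}$ and $h:=x-x^*$ for $x\neq x^*$ near $x^*$. By Lemmas 2.2 and 2.3, the chosen matrix $H$ is the Hessian at $x$ of a function $V^J_\alpha-V^K_\beta$, where $(J,K)$ is active at $x$ and $\mathcal N_J\cap\mathcal N_K=\{0\}$. There are finitely many such functions. Each vanishes at $x^*$ together with its gradient and has a nonsingular Hessian there. Hence $H^{-1}$ is uniformly bounded, and
$$\nabla V(x)=Hh+o(\|h\|),\qquad V(x)=\tfrac12h^THh+o(\|h\|^2).$$
The Newton direction therefore satisfies
$$d=-h+o(\|h\|),\qquad\nabla V(x)^Td=-2V(x)+o(\|h\|^2). \tag{7}$$

Let $\Lambda$ be a Lipschitz constant of $\nabla V$ near $x^*$. Since $V\ge0$, we have
$$0\le V\big(x-\nabla V(x)/\Lambda\big)\le V(x)-\frac1{2\Lambda}\|\nabla V(x)\|^2 .$$
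As $\|\nabla V(x)\|$ is at least a fixed multiple of $\|h\|$, it follows that $V(x)\ge c\|h\|^2$ for some $c>0$. By (7), the test in (S.2) holds for small $h$, because $\kappa>2$. Furthermore, $V(x+d)=o(\|h\|^2)$, whereas
$$V(x)+\sigma\nabla V(x)^Td=(1-2\sigma)V(x)+o(\|h\|^2).$$
So the unit step is accepted, and $x+d-x^*=o(\|h\|)$. The first assertion follows by induction.

If the data have Lipschitz Hessians, so do the pieces, and the error $o(\|h\|)$ becomes $O(\|h\|^2)$. For quadratic payoffs and affine constraints, the pieces are quadratic and this error vanishes. □

**Remark 4.3** By Lemma 3.1 (a), a b-regular equilibrium satisfying CRCQ is isolated, so there are at most countably many of them. Fix any $\alpha>0$ and draw $\beta>\alpha$ once from a distribution without atoms. With probability one, Theorem 4.2 then applies at all these equilibria simultaneously.

## 5 Examples and Sharpness

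**Example 5.1** For $c\in[0,1]$, let
$$\theta_1(x)=\tfrac12x_1^2+(c-1)x_1x_2,\qquad\theta_2(x)=x_2^2+(c+1)x_1x_2-cx_2,$$
and $X=\{x\in\mathbb R^2\mid x\ge0,\ x_1+x_2\ge1\}$. The case $c=0$ is the game of Rosen [18] that serves as the degenerate test problem in [8, Example 5.5]. The equilibrium is $x^*=(1,0)^T$, and
$$M=\begin{pmatrix}1&c-1\\c+1&2\end{pmatrix}$$
is positive definite. LICQ holds, and $x_2\ge0$ is the only weakly active constraint. Put
$$z:=(-1,1)^T,\qquad\ell_\gamma:=(D+\gamma I-M)^Tz=(\gamma+c)z-(1,1)^T .$$
Then $S_{I_0}=\{0\}$ and $S_{I_+}=\mathbb Rz$, and (3) gives
$$R^{I_0}_\gamma=I,\qquad R^{I_+}_\gamma=I-\frac{z\ell_\gamma^T}{3+2\gamma}.$$
A direction $d$ points into $I_+$ if $\ell_\gamma^Td>0$ and into $I_0$ if $\ell_\gamma^Td<0$. Since $\ell_\alpha$ and $\ell_\beta$ are linearly independent, all four pairs are essential. By (4), $\partial_B^2V_{\alpha\beta}(x^*)$ consists of the four distinct matrices
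$$(\beta-\alpha)I+\delta\,\frac{\ell_\alpha\ell_\alpha^T}{3+2\alpha}-\delta'\,\frac{\ell_\beta\ell_\beta^T}{3+2\beta},\qquad\delta,\delta'\in\{0,1\}. \tag{8}$$
Three of them are positive definite by Theorem 3.3 (b). The fourth, $H^{I_0I_+}_{\alpha\beta}$, has the eigenvalue $\beta-\alpha$ and, with eigenvector $\ell_\beta$, the eigenvalue
$$\mu_c(\beta)=\frac{(3-4c-2\alpha)\beta-3\alpha-2c^2-2}{3+2\beta}. \tag{9}$$

For Rosen's game, the exceptional parameters form the curve $\beta=(2+3\alpha)/(3-2\alpha)$, $0<\alpha<\frac32$. The values $\alpha=0.01$ and $\beta=0.05$ used in [8] give $\mu_0(\beta)\approx-0.61$. By Lemma 2.4, the hypothesis of [8, Theorem 4.4] fails in that experiment, while Theorem 4.2 applies and gives the local one-step convergence.

For $c=1$, the eigenvalue (9) is negative for all $0<\alpha<\beta$. Thus Clarke's generalized Hessian contains a singular matrix for every choice of the parameters, although no parameters are exceptional.

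Weakly coupled copies of this example attain the bound of Theorem 3.3.

**Theorem 5.2** *Let $p\ge1$ and $\alpha>0$. There is a game in $\mathbb R^{2p}$ with quadratic payoffs, affine constraints and positive definite $M$, whose normalized equilibrium $x^*$ satisfies LICQ and has $p$ weakly active constraints, such that $\partial_B^2V_{\alpha\beta}(x^*)$ contains a singular matrix for exactly $p\,4^{p-1}$ values $\beta>\alpha$.*

**Proof.** Multiplying all payoffs and both parameters by a positive number multiplies $V_{\alpha\beta}$ by that number. So we may assume $\alpha=1$.

Take $p$ copies of Example 5.1 with distinct constants $c_i\in(0,\frac14)$. Let $x_{[i]}\in\mathbb R^2$ be the variables of copy $i$, and give its weakly active constraint the index $i$. By (9), the function $\mu_{c_i}$ has the simple zero
$$\beta_i=\frac{5+2c_i^2}{1-4c_i},$$
and these zeros are distinct.

We couple the copies by a family $E=(E_{ij})_{i\ne j}$ of $2\times2$ matrices. To the payoff of each player in copy $i$, add the product of that player's variable and the corresponding component of $\sum_{j\ne i}E_{ij}(x_{[j]}-x^*_{[j]})$. This makes the $E_{ij}$ the off-diagonal blocks of $M$ and leaves $x^*$, $F(x^*)$ and $D$ unchanged. For small $E$, the matrix $M$ stays positive definite, so Theorem 3.3 gives the upper bound.

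Consider the $p\,4^{p-1}$ triples $(i,J,K)$ with $i\in J\setminus K$. For $E=0$, the matrix $H^{JK}_{\alpha\beta}$ is block diagonal and $\beta_i$ is a simple zero of its determinant. By the implicit function theorem, this zero continues to an analytic function $b_{iJK}(E)$ near $E=0$. For $E=0$ and $\beta=\beta_i$, Example 5.1 supplies a direction that points into $J$ for $\alpha$ and into $K$ for $\beta$. Hence $(J,K)$ is essential at $\beta=b_{iJK}(E)$ for all small $E$.

It suffices to show that no two of the functions $b_{iJK}$ are identical. Indeed, finitely many pairwise different analytic functions take pairwise different values at some arbitrarily small $E$.

Functions with different $i$ differ at $E=0$. So fix $i$, and consider two pairs that differ in the constraint of some copy $j\ne i$. Put $E_{ij}=\varepsilon C$ and set all other coupling blocks to zero. The maximization in Lemma 3.1 (c) splits over the copies. In the problem for copy $i$, the vector $Md$ acquires the additional term $f=\varepsilon Cd_{[j]}$. This changes the maximum by $2f^TRd_{[i]}+O(\|f\|^2)$, where $R$ is the relevant residual matrix of the uncoupled copy.

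Therefore the part of $H^{JK}_{\alpha\beta}$ belonging to copies $i$ and $j$ is
$$\begin{pmatrix}H_{[i]}(\beta)&\dfrac{\varepsilon\,\ell_\beta v^T}{3+2\beta}\\[2mm]\dfrac{\varepsilon\,v\ell_\beta^T}{3+2\beta}&H_{[j]}(\beta)+O(\varepsilon^2)\end{pmatrix},\qquad v:=C^Tz .$$
Here $\ell_\beta$ belongs to copy $i$, and $H_{[i]}$ and $H_{[j]}$ are the uncoupled matrices (8). The matrix $H_{[j]}(\beta_i)$ is nonsingular because $\beta_i\ne\beta_j$. The Schur complement of the lower right block has the eigenvector $\ell_\beta$, with eigenvalue
$$\mu_{c_i}(\beta)-\varepsilon^2\frac{\|\ell_\beta\|^2}{(3+2\beta)^2}\,v^TH_{[j]}(\beta)^{-1}v+O(\varepsilon^4).$$
Consequently,
$$b_{iJK}=\beta_i+a_i\,\varepsilon^2\,v^TH_{[j]}(\beta_i)^{-1}v+O(\varepsilon^4),$$
where $a_i>0$ depends on $i$ only. Our two pairs give different symmetric matrices $H_{[j]}(\beta_i)$ by (8), and $v\in\mathbb R^2$ can be chosen freely. Hence the two functions differ. □

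**Example 5.3** We show that (6) is strictly weaker than regularity of a single residual. Let $\theta_1(x)=\theta_2(x)=\frac12(x_1+x_2)^2$ and $X=\mathbb R^2_+$. Then $x^*=0$, and
$$y_\gamma(x)=\frac1{1+\gamma}\big(\max\{0,\gamma x_1-x_2\},\ \max\{0,\gamma x_2-x_1\}\big)^T.$$
Only $J=\emptyset$ has $\mathcal N_J\ne\{0\}$. This set is $\gamma$-active where $\gamma x_1\ge x_2$ and $\gamma x_2\ge x_1$. For $\gamma\ne1$, these inequalities hold on an open cone, on which $r_\gamma'$ is singular. However, they imply $(\gamma-1)(x_1+x_2)\ge0$. For $\alpha<1<\beta$, the pair $(\emptyset,\emptyset)$ is thus active only on the line $x_1+x_2=0$ and is not essential.

Now form the product of this game with a copy whose payoffs are doubled. For the copy, the critical value is $\gamma=2$. In the product game, $r_\gamma'$ is singular on an open cone for *every* $\gamma>0$, so Newton's method for $r_\gamma(x)=0$ is never well defined in a whole neighbourhood of $x^*$. Yet (6) holds whenever $\alpha<1$ and $\beta>2$. The eigenvalues of $M-D$ are $\pm1$ and $\pm2$. For each $\alpha<1$ and all but finitely many $\beta>2$, Algorithm 4.1 with choice (A) therefore finds $x^*$ in one step from every nearby point.

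**Example 5.4** An error bound cannot replace (6). Let $\theta_1(x)=\frac12x_1^2-x_1x_2$, $\theta_2(x)=x_1x_2$ and $X=\mathbb R^2_+$. The only equilibrium is $x^*=0$. Since $r_\gamma$ is continuous and positively homogeneous, $\|x\|\le C_\gamma\|r_\gamma(x)\|$ for some constant $C_\gamma$. Near the ray $\{(-t,0)\mid t>0\}$, we have $r_\gamma(x)=(x_1,x_1/\gamma)^T$. Hence (6) fails, and by (4) there is a singular limiting Hessian for all $0<\alpha<\beta$.

**Example 5.5** The Slater condition cannot replace CRCQ. Let $\varepsilon>0$, and let three players control $u\in\mathbb R$, $w\in\mathbb R^2$ and $\zeta\in\mathbb R$, with
$$\theta_1=\tfrac\varepsilon2u^2,\qquad\theta_2=\tfrac\varepsilon2\|w\|^2,\qquad\theta_3=\zeta+\tfrac\varepsilon2\zeta^2,\qquad X=\{u^2\le2\zeta,\ \|w\|^2\le2\zeta\}.$$
The Slater condition holds, $M=\varepsilon I$ and $x^*=0$. The mapping $y_\gamma$ is the proximal mapping of an $\varepsilon$-strongly convex function, hence a contraction. So even $\partial r_\gamma(x^*)$ consists of nonsingular matrices. Nevertheless, we claim that $\partial_B^2V_{\alpha\beta}(x^*)$ contains a singular matrix whenever
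$$\varepsilon(1+2\varepsilon)<\alpha<\beta .$$

Put $b:=\varepsilon+\beta$ and consider $x=t(a,b,0,0)^T$ with $t>0$. Then $y_\gamma(x)=(t\eta,t\omega,0,t^2q/2)^T$, where $q:=\max\{\eta^2,\omega^2\}$ and $(\eta,\omega)=(\eta_\gamma,\omega_\gamma)$ minimizes
$$\tfrac\varepsilon2(\eta^2+\omega^2)+\tfrac12q+\tfrac18(\varepsilon+\gamma)t^2q^2+\tfrac\gamma2\big[(\eta-a)^2+(\omega-b)^2\big].$$
The minimizer is continuous in $(t,a)$, including at $t=0$. Since $\nabla V_{\alpha\beta}=\beta r_\beta-\alpha r_\alpha$ in this game, we have $\nabla_wV_{\alpha\beta}(x)=(t\varphi,0)^T$ with
$$\varphi(t,a):=\beta(b-\omega_\beta)-\alpha(b-\omega_\alpha).$$

For $t=0$ and $a=0$, the quantity $\gamma(b-\omega_\gamma)=\gamma b(1+\varepsilon)/(1+\varepsilon+\gamma)$ increases with $\gamma$. Thus $\varphi(0,0)>0$.

For $t=0$, $a=1+b$ and $\gamma\le\beta$, the minimizer is $\eta=\omega=\gamma(1+2b)/(1+2\varepsilon+2\gamma)$. Indeed, the optimality conditions
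$$(\varepsilon+\gamma+\tau)\eta=\gamma a,\qquad(\varepsilon+\gamma+1-\tau)\omega=\gamma b,\qquad\tau\in[0,1],$$
hold with $2\tau-1=(1+2\varepsilon+2\gamma)/(1+2b)$. This gives
$$\varphi(0,1+b)=(\beta-\alpha)\,\frac{\varepsilon(1+2\varepsilon)-\alpha}{1+2\varepsilon+2\alpha}<0 .$$
So for each small $t>0$ there is $a\in(0,1+b)$ with $\nabla_wV_{\alpha\beta}(x)=0$.

The function $V_{\alpha\beta}$ is invariant under rotations of $w$. Let $\Omega$ generate these rotations. Then $\nabla^2V_{\alpha\beta}(x)\Omega x=\Omega\nabla V_{\alpha\beta}(x)$ wherever the Hessian exists, and this identity passes to generalized Hessians. At the points just found, every generalized Hessian therefore annihilates the third coordinate vector. Letting $t\downarrow0$ proves the claim.

## 6 Final Remarks and Discussion

The two nonsingularity hypotheses offered in [8] turn out to be very different. The one involving Clarke's generalized Hessian forces positive definiteness, and it can fail for all parameters in a strongly monotone game with two variables. The one involving limiting Hessians reduces, under CRCQ and outside the exceptional parameters, to a rank condition on the two residuals.

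The proof of Theorem 4.2 also explains why indefiniteness does not disturb the line search. Near $x^*$, the slope of $V_{\alpha\beta}$ along the Newton direction is asymptotically $-2V_{\alpha\beta}(x)$, whatever the inertia of the matrix. Modifying the matrix to make it positive definite is therefore unnecessary.

Our results are local, and they do not address stationary points of $V_{\alpha\beta}$ that are not equilibria. They also rely on having finitely many smooth pieces. Without CRCQ, Example 5.5 shows that an open set of parameters can be bad. We leave open whether, for a strongly monotone game on an arbitrary closed convex set and for almost all parameters, the Hessian of $V_{\alpha\beta}$ is at least nonsingular almost everywhere near the equilibrium.

## References

[1] V. Charisopoulos and D. Davis: *A superlinearly convergent subgradient method for sharp semismooth problems.* arXiv:2201.04611, 2022.

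[2] F.H. Clarke: *Optimization and Nonsmooth Analysis.* John Wiley, New York, 1983.

[3] R. Diao, Y.-H. Dai, and L. Zhang: *A sequential linear complementarity problem method for generalized Nash equilibrium problems.* arXiv:2601.15742, 2026.

[4] A. Dreves, A. von Heusinger, C. Kanzow, and M. Fukushima: *A globalized Newton method for the computation of normalized Nash equilibria.* Journal of Global Optimization 56, 2013, pp. 327–340.

[5] F. Facchinei: *Minimization of SC¹ functions and the Maratos effect.* Operations Research Letters 17, 1995, pp. 131–137.

[6] F. Facchinei, A. Fischer, and M. Herrich: *An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions.* Mathematical Programming 146, 2014, pp. 1–36.

[7] A. von Heusinger and C. Kanzow: *Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions.* Computational Optimization and Applications 43, 2009, pp. 353–377.

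[8] A. von Heusinger and C. Kanzow: *SC¹ optimization reformulations of the generalized Nash equilibrium problem.* Preprint 278, Institute of Mathematics, University of Würzburg, May 2007.

[9] A. von Heusinger, C. Kanzow, and M. Fukushima: *Newton's method for computing a normalized equilibrium in the generalized Nash game through fixed point formulation.* Mathematical Programming 132, 2012, pp. 99–123.

[10] A.F. Izmailov and M.V. Solodov: *On error bounds and Newton-type methods for generalized Nash equilibrium problems.* Computational Optimization and Applications 59, 2014, pp. 201–218.

[11] R. Janin: *Directional derivative of the marginal function in nonlinear programming.* Mathematical Programming Study 21, 1984, pp. 110–126.

[12] C. Kanzow and M. Fukushima: *Theoretical and numerical investigation of the D-gap function for box constrained variational inequalities.* Mathematical Programming 83, 1998, pp. 55–87.

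[13] M. Kojima and S. Shindo: *Extension of Newton and quasi-Newton methods to systems of PC¹ equations.* Journal of the Operations Research Society of Japan 29, 1986, pp. 352–375.

[14] J. Milnor: *Morse Theory.* Princeton University Press, Princeton, 1963.

[15] J.-S. Pang and S.A. Gabriel: *NE/SQP: A robust algorithm for the nonlinear complementarity problem.* Mathematical Programming 60, 1993, pp. 295–337.

[16] J.-M. Peng: *Convexity of the implicit Lagrangian.* Journal of Optimization Theory and Applications 92, 1997, pp. 331–341.

[17] L. Qi: *Convergence analysis of some algorithms for solving nonsmooth equations.* Mathematics of Operations Research 18, 1993, pp. 227–244.

[18] J.B. Rosen: *Existence and uniqueness of equilibrium points for concave N-person games.* Econometrica 33, 1965, pp. 520–534.

[19] S. Scholtes: *Introduction to Piecewise Differentiable Equations.* Springer, New York, 2012.

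[20] D. Sun, M. Fukushima, and L. Qi: *A computable generalized Hessian of the D-gap function and Newton-type methods for variational inequality problems.* In M.C. Ferris and J.-S. Pang (eds.): *Complementarity and Variational Problems: State of the Art.* SIAM, Philadelphia, 1997, pp. 452–473.
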